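\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{conj}[thm]{Conjecture}
\numberwithin{equation}{section}
\def\PP{\mathbb{P}} \def\EE{\mathbb{E}} \def\RR{\mathbb{R}} \def\ZZ{\mathbb{Z}}
\def\law{\mathcal{L}} \def\mW{\mathbb{W}} \def\sW{\mathscr{W}}
\def\sT{\mathscr{T}} \def\sI{\mathscr{I}} \def\sC{\mathscr{C}} \def\sS{\mathscr{S}}
\def\cE{\mathcal{E}} \def\lz{\lambda} \def\vz{\varepsilon}
\def\ii{\mathrm{i}} \def\dd{\,\mathrm{d}} \def\bone{{\bf 1}}
\def\Var{\operatorname{Var}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}}
\newcommand{\step}[1]{\medskip\noindent{\it #1}}

\begin{document}
\title{On infinitely divisible approximation of independent sums in Wasserstein distance with non-linear transportation costs}
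\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} We bound the Wasserstein distance from the law of a sum of $n$ independent real random variables to the class of infinitely divisible laws, using only $n$ and the largest tail probability of the summands. One approximating law serves all convex transportation costs with a doubling property, and Bernoulli sums show that the function of the tail appearing in the bound has the best possible order. For identically distributed summands with $\EE|X_1|^p\le1$, $1\le p<\infty$, the worst-case $L^p$-Wasserstein distance has exact order $n^{1/(6p)}$. This is the transport counterpart of Arak's rate $n^{-2/3}$ in Kolmogorov's uniform limit theorem. If instead $\EE|X_1|^r\le1$, the worst-case distance is bounded in $n$ for $r>4p/3$ and unbounded for $r<4p/3$.

\section{Framework and introduction}

Poisson, translated Poisson, compound Poisson and normal approximation all replace a sum of random variables by an infinitely divisible variable. Kolmogorov \cite{K56} asked how accurate the best such replacement is when the summands are independent and otherwise arbitrary. For $n$ identically distributed summands, Arak \cite{A81} proved that the worst-case error in the Kolmogorov distance has order $n^{-2/3}$. For non-identical summands, Zaitsev and Arak found the optimal bound in the L\'evy distance; see \cite{AZ88,CN22}. Neither distance controls how far the mass has to move, and the Wasserstein estimates that we know of concern particular targets. For the Poisson target, \cite{BX06} treats linear transportation costs. Liao, Ma and Xia \cite{LMX20} treat a family of non-linear costs, and bound the $L^2$-Wasserstein distance between a Poisson binomial and a translated Poisson distribution when the sum of the squared success probabilities is an integer. What can be achieved without such an arithmetic assumption, for arbitrary summands and the best target? In this paper we answer Kolmogorov's question for every $L^p$-Wasserstein distance, $1\le p<\infty$. The worst cases turn out to be Bernoulli sums for which the integrality assumption of \cite{LMX20} fails.

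Denote by $\sI$ the set of infinitely divisible laws on $\RR$. For $K\ge2$, let $\sC_K$ be the set of convex functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi(2x)\le K\phi(x)$ for all $x$. If $P_1,P_2$ are laws on $\RR$ with distribution functions $F_1,F_2$, the transportation cost between them is
\begin{equation}\label{quant}
\sT_\phi(P_1,P_2)=\inf\EE\,\phi(|V_1-V_2|)=\int_0^1\phi\big(|F_1^{-1}(s)-F_2^{-1}(s)|\big)\dd s .
\end{equation}
The infimum runs over all couplings $(V_1,V_2)$ of $P_1$ and $P_2$, and the second equality is the optimality of the quantile coupling \cite{V03}. The choice $\phi(x)=x^p$ gives $\mW_p^p$, where $\mW_p$ is the $L^p$-Wasserstein distance. We write $\sT_\phi(P,\sI)$ and $\mW_p(P,\sI)$ for the infima over $\sI$. The letters $c,C$ stand for positive absolute constants that may change from line to line, and letter subscripts indicate dependence on parameters.

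For an increasing $C^1$ function $\rho$, the cost $d_\rho(x,y)=|\rho(x)-\rho(y)|$ of \cite{LMX20} leads to the distance
$$
\sW_{d_\rho}(P_1,P_2)=\int_\RR|F_1(x)-F_2(x)|\,\rho'(x)\dd x .
$$
It is a norm of $P_1-P_2$, which makes it much easier to estimate than $\mW_p$. Proposition 1.1 of \cite{LMX20} bounds $\mW_2^2$ on the non-negative integers by this distance with $\rho(x)=x^2$. For sums of bounded variables, a far smaller weight suffices. Let $\sS$ be the class of laws of finite sums $V_0+V_1+\dots+V_l$ of independent variables, where $V_0$ is infinitely divisible with L\'evy measure carried by $[-2,2]$, and $|V_i|\le2$ for $i\ge1$.

\begin{prop}\label{comp}
Let $P_1,P_2\in\sS$ have means $m_1,m_2$ and standard deviations $\sigma_1,\sigma_2$, and put $\kappa=|m_1-m_2|+|\sigma_1-\sigma_2|$. For $1\le p<\infty$,
\begin{equation}\label{comp1}
\mW_p(P_1,P_2)\le C_p(1+\kappa).
\end{equation}
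If $\kappa\le1$, then
\begin{equation}\label{comp2}
\mW_p^p(P_1,P_2)\le C_p\,\sW_{d_\rho}(P_1,P_2),\qquad\text{where }\ \rho'(x)=\Big(1+\frac{|x-m_1|}{1+\sigma_1}\Big)^{2p-2}.
\end{equation}
\end{prop}

Inequality \eqref{comp1} is known \cite{R09,Z25}. We need \eqref{comp2} because it detects errors much smaller than the size of one summand.

The main results are expressed through the function
$$
\Psi_n(q)=\min\big\{nq^2,\ n^{1/2}q^{3/2},\ q^{3/4}\big\},\qquad 0\le q\le1 .
$$
The minimum is attained by the three terms in turn, with changes at $q=n^{-1}$ and $q=n^{-2/3}$. In particular, $\Psi_n(q)\le n^{1/6}q$.

\begin{thm}\label{main}
Let $X_1,\dots,X_n$ be independent real random variables, $W=\sum_{i=1}^nX_i$ and $Q(x)=\max_i\PP(|X_i|>x)$. There exists $D\in\sI$ such that, for all $K\ge2$ and $\phi\in\sC_K$,
\begin{equation}\label{upper}
\sT_\phi(\law(W),D)\le C_K\int_0^\infty\Psi_n(Q(x))\,\phi'(x)\dd x .
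\end{equation}
In particular, for all $1\le p<\infty$,
\begin{align}
\mW_p^p(\law(W),D)&\le C_p\,n^{1/6}\int_0^\infty x^{p-1}Q(x)\dd x,\label{upper1}\\
\mW_p^p(\law(W),D)&\le C_p\int_0^\infty x^{p-1}Q(x)^{3/4}\dd x.\label{upper2}
\end{align}
If the $X_i$ are integer valued, $D$ can be chosen to be carried by $\ZZ$, and is then a translated compound Poisson distribution.
\end{thm}

The bound \eqref{upper2} does not involve the number of summands. Since $\sI$ is invariant under translations, each $X_i$ may be recentred before the theorem is applied. The next theorem shows that $\Psi_n(q)$ has the right order for every $n$ and $q$.

\begin{thm}\label{lower}
There are absolute constants $c_0,c_1,c>0$ with the following property. Let $W$ be a finite sum of independent Bernoulli variables with means $p_i$. Put $\mu=\sum p_i$ and $\mu_2=\sum p_i^2$, and assume $\mu_2\le c_0^2$. Then every random variable $T$ on the same probability space with $\law(T)\in\sI$ satisfies
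\begin{equation}\label{low1}
\EE\big(|W-T|-c_1\big)_+\ge c\min\Big\{\frac{\mu_2}{(1+\mu)^{1/2}},\ \frac1{(1+\mu)^{3/2}}\Big\}.
\end{equation}
Consequently, for all $n\ge1$, $0<q\le1$, $M>0$ and $\phi\in\sC_K$,
\begin{equation}\label{low2}
c_K\,\phi(M)\Psi_n(q)\le\sup\,\sT_\phi\big(\law(X_1+\dots+X_n),\sI\big)\le C_K\,\phi(M)\Psi_n(q),
\end{equation}
where the supremum runs over independent $X_i$ with $|X_i|\le M$ and $\PP(X_i\ne0)\le q$.
\end{thm}

For identically distributed summands, the Wasserstein form of Kolmogorov's problem is to find the order of
$$
\Theta_{p,r}(n)=\sup\Big\{\mW_p(P^{*n},\sI):\ \int|x|^rP(\mathrm{d}x)\le1\Big\}.
$$
Some normalization is necessary because $\mW_p$ is homogeneous, and the natural one is $r=p$.

\begin{prop}\label{iid}
Let $1\le p<\infty$.

(1) For all $n\ge1$,
$$
c_p\,n^{1/(6p)}\le\Theta_{p,p}(n)\le C_p\,n^{1/(6p)} .
$$
More generally, if $2p/3<r<4p/3$, then $\Theta_{p,r}(n)$ has exact order $n^{\frac2{3r}-\frac1{2p}}$, and the lower bound holds for every $r>0$. If $r>4p/3$, then $\Theta_{p,r}(n)\le C_{p,r}$.

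(2) For $p=1$, the threshold $4/3$ is sharp even for a fixed law. There is a law $P$ with finite absolute moments of all positive orders $r<4/3$ such that $\sup_n\mW_1(P^{*n},\sI)=\infty$.
\end{prop}

\begin{rem}
For centred summands with $\Var W=\sigma^2$, the $\mW_p$ error of normal approximation is at most $C_p(\sigma^{-2}\sum\EE|X_i|^{p+2})^{1/p}$ \cite{R09,B18}. For $p\ge2$ it is also at most $C_p(\sum\EE|X_i|^p)^{1/p}$ \cite{S85}, which gives $\Theta_{p,p}(n)\le C_pn^{1/p}$. For $p\le2$, replacing $n$ by a Poisson variable in a centred sum gives $\Theta_{p,p}(n)\le Cn^{1/(2p)}$. Thus for $p=2$ these two classical targets yield $n^{1/2}$ and $n^{1/4}$, while the true order is $n^{1/12}$. To keep the $\mW_1$ error bounded in $n$, the normal estimate asks for three moments, while \eqref{upper2} asks for slightly more than $4/3$.
\end{rem}

\begin{rem}
The proof removes the values of the summands one order of magnitude at a time, starting from the smallest. Each layer is replaced by an independent infinitely divisible variable. Its dependence on the larger values is compensated by adding small random corrections to those values. Several ingredients are classical. Splitting the summands into bounded and rare parts goes back to \cite{K56}. Correcting the variance of a Poisson approximation by an integer shift and extra jumps comes from the work of Meshalkin and Presman on binomial laws \cite{M60,M61,P84}. The conflict between an integer shift and a non-negative L\'evy measure, on which \eqref{low1} rests, also underlies the lower bounds for the Kolmogorov distance in \cite{M61,A81,P84}. The use of an arithmetic structure of logarithmic rank is in the spirit of Arak's method \cite{AZ88}, and we obtain it by the usual argument with maximal dissociated sets.
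\end{rem}

We do not determine the order of $\Theta_{p,r}(n)$ for $r\ge4p/3$, nor do we claim that \eqref{upper} is attained for every function $Q$. The use of quantile couplings confines the proof to one dimension.

\begin{conj}
Inequality \eqref{upper} holds for independent random vectors in $\RR^d$, with a constant depending only on $K$ and $d$.
\end{conj}

\section{The proofs}

We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, $\delta_x$ for the Dirac measure at $x$, and $\widehat P(w)=\int e^{wx}P(\mathrm{d}x)$ for complex $w$. We use without comment that $\mW_p^p$ is jointly convex under mixtures, and that it does not increase when both laws are convolved with a third.

\pf{Proposition \ref{comp}} We may assume $m_1=0$. Write $\sigma=\sigma_1$ and let $V$ have law $P_1$. For each independent component of $V$, the second derivative of the logarithm of its transform is bounded, on a fixed complex disc about $0$, by $C$ times its variance. By Cauchy's estimate, the $j$th cumulant of $V$ has modulus at most $(j-2)!\,C^{j-2}\sigma^2$ for $j\ge3$. Under this condition, the Cram\'er type theorem in \cite[Lemma 2.3]{SS91} or \cite[Theorem 2.1]{DJS21} gives, for $\sigma\ge C$ and $0\le x\le c\sigma$,
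$$
\Big|\log\frac{\PP(\pm V\ge\sigma x)}{1-\Phi(x)}\Big|\le\frac{C(1+|x|^3)}{\sigma},
$$
where $\Phi$ is the standard normal distribution function. Taking complements extends this to $-1\le x<0$.

We invert this estimate as in \cite{KMT75}. For $z\ge0$ put $y=C'(1+z^2)/\sigma$. If $y\le(1+z)/2$, the normal hazard rate on $[z-y,z+y]$ is at least $c(1+z)$. Choose $C'$ large, and then take $\sigma$ large and $z/\sigma$ small. This gives
$$
\PP(\pm V\ge\sigma(z+y))<1-\Phi(z)<\PP(\pm V\ge\sigma(z-y)).
$$
Hence, with $V_l(z)=F_l^{-1}(\Phi(z))$ for $l=1,2$,
\begin{equation}\label{kmt}
|V_1(z)-\sigma z|\le C(1+z^2)\qquad\text{for }\sigma\ge C,\ |z|\le c\sigma .
\end{equation}
The cumulant bound also gives $\|V\|_{2p}\le C_p(1+\sigma)$. Let $Z$ be standard normal. For large $\sigma$, use \eqref{kmt} on $\{|Z|\le c\sigma\}$ and the Cauchy--Schwarz inequality on its complement to get $\|V_1(Z)-\sigma Z\|_p\le C_p$. For bounded $\sigma$ this is immediate. The same argument applies to $P_2$, and \eqref{comp1} follows.

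Now let $\kappa\le1$, $\Delta=|V_1(z)-V_2(z)|$ and $R=|V_1(z)|\vee|V_2(z)|$. We claim that, for every $z$,
\begin{equation}\label{disp}
\Delta\le C\Big(1+\frac R{1+\sigma}\Big)^2 .
\end{equation}
For bounded $\sigma$, this follows from $\Delta\le2R$. Let $\sigma$ be large and $c$ small. If $|z|\le c\sigma$, then \eqref{kmt} and its analogue for $P_2$ give $\Delta\le C(1+z^2)$ and $|V_1(z)|\ge\sigma|z|/2-C$, which imply \eqref{disp}. If $|z|>c\sigma$, the monotonicity of $V_1$ gives $R\ge c\sigma^2/4$, so $\Delta\le2R\le CR^2/\sigma^2$. This proves the claim.

On at least a quarter of the interval between $V_1(z)$ and $V_2(z)$ we have $|x|\ge R/2$. By \eqref{disp}, $\Delta^p\le C_p|\rho(V_1(z))-\rho(V_2(z))|$. Putting $z=Z$ and taking expectations gives \eqref{comp2}. \qed

\bigskip
The following lemma is the core of Theorem \ref{main}. In its application, $\xi_i$ is the part of the $i$th summand at the current order of magnitude, and $\beta_i$ indicates that the summand takes a larger value.

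\begin{lem}\label{layer}
There is an absolute constant $q_0\in(0,1/32]$ with the following property. Let $0<q\le q_0$. Let $\xi_1,\dots,\xi_n$ take finitely many values and satisfy
\begin{equation}\label{hyp}
|\xi_i|\le1,\qquad q_i:=\PP(\xi_i\ne0)\le q,\qquad\PP(|\xi_i|\ge1/16)\ge q_i/2,
\end{equation}
and let $\beta_1,\dots,\beta_n$ be Bernoulli variables with means $b_i\le q$. Then there exist a non-random $D\in\sI$ and variables $\eta_i$, each taking at most two values, with $|\eta_i|\le1$ and $\PP(\eta_i\ne0)\le16q_i$, for which the following holds. With all the $\xi_i,\beta_i,\eta_i$ independent, the random laws
\begin{equation}\label{laws}
P_\beta=\law\Big(\sum_i(1-\beta_i)\xi_i\,\Big|\,\beta\Big),\qquad
P'_\beta=D*\law\Big(\sum_i\beta_i\eta_i\,\Big|\,\beta\Big)
\end{equation}
satisfy $\EE\,\mW_p^p(P_\beta,P'_\beta)\le C_p\Psi_n(q)$ for all $1\le p<\infty$. If a discrete subgroup of $\RR$ carries all the $\xi_i$, it also carries $D$ and the $\eta_i$.
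\end{lem}

\pf{Lemma \ref{layer}} We shall decrease $q_0$ finitely many times. Put $m_i=\EE\xi_i$, $v_i=\Var\xi_i$ and
$$
\lz=\sum_iq_i,\qquad B=\sqrt\lz,\qquad a=\sum_i(1-b_i)m_i,\qquad\bar\sigma^2=\sum_i(1-b_i)v_i .
$$
Let $\nu$ be the restriction of $\sum_i(1-b_i)\law(\xi_i)$ to $\RR\setminus\{0\}$. Since $\lz\le nq$, it suffices to prove the bound with
$$
\vz=\min\{q\lz,\ qB,\ q^{3/4}\}
$$
in place of $\Psi_n(q)$. The three terms correspond to $\lz\le1$, $1<\lz\le q^{-1/2}$ and $\lz>q^{-1/2}$. In the first two cases we take $\eta_i=0$, and let $D$ be the compound Poisson law with L\'evy measure $\nu$.

\step{Step 1. The case $\lz\le1$.} Independently for each $i$, and independently of $\beta$, take the quantile coupling of a Bernoulli variable $I_i$ of mean $q_i$ and a Poisson variable $N_i$ of mean $(1-b_i)q_i$. Use $(1-\beta_i)I_i$ and $N_i$ as the numbers of terms taken from one sequence of independent variables with law $\law(\xi_i\mid\xi_i\ne0)$. This couples $P_\beta$ and $D$ with error at most $\sum_id_i$, where $d_i=|(1-\beta_i)I_i-N_i|$. We have $N_i=0$ when $I_i=0$, and
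$$
\EE\beta_iI_i\le qq_i,\qquad\PP(I_i=1,N_i=0)\le2qq_i,\qquad\EE(N_i-1)_+^p\le C_pq_i^2 .
$$
Thus $\EE d_i^p\le C_pqq_i$. Rosenthal's inequality for non-negative variables gives $\EE(\sum_id_i)^p\le C_p(q\lz+(q\lz)^p)\le C_p\vz$.

\medskip
From now on $\lz>1$. By \eqref{hyp},
$$
|m_i|\le q_i,\qquad cq_i\le v_i\le q_i,\qquad\nu(\RR)\le\lz,\qquad\nu\{|x|\ge1/16\}\ge\lz/4 .
$$
In particular $\bar\sigma\ge cB$. We evaluate transforms at $w=u+\ii t$, where $u=\pm2/B$ and $t\in\RR$. The function $\psi(t)=\int(1-\cos tx)\,\nu(\mathrm{d}x)$ satisfies
\begin{equation}\label{psi}
\psi(t)\ge c\lz t^2\qquad\text{for }|t|\le1 .
\end{equation}
Apply Jensen's inequality to the normalized restriction of $\nu$ to $\{|x|\ge1/16\}$, as in Esseen's proof of the concentration inequality. For every interval $I$ of length one, it gives
$$
\int_Ie^{-c\psi(t)}\dd t\le\sup_{1/16\le|x|\le1}\int_Ie^{-c\lz(1-\cos tx)/4}\dd t\le\frac CB .
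$$
Therefore, for any fixed $c>0$ and all $t_0\ge1$,
\begin{equation}\label{ints}
B\int_\RR\frac{\mathrm{d}t}{|w|^2}\le CB^2,\qquad
B\int_{|t|>t_0}e^{-c\psi(t)}\frac{\mathrm{d}t}{|w|^2}\le\frac C{t_0}.
\end{equation}

\step{Step 2. Creating a heavy atom when $\lz>q^{-1/2}$.} Put $L=\log(1/q)$ and
$$
\Gamma=\{t:\ |t|\le q^{-2},\ \psi(t)\le L^2\}.
$$
Consider families $t_1,\dots,t_d\in\Gamma$ such that $|\sum_je_jt_j|>1$ for all non-zero $e\in\{0,\pm1\}^d$. The $2^d$ subset sums of such a family are more than $1$ apart. Hence $2^d\le1+dq^{-2}$, and so $d\le CL$. Fix a maximal family, possibly empty. Every $t\in\Gamma$ can then be written as
$$
t=\sum_je_jt_j+s,\qquad e_j\in\{0,\pm1\},\quad|s|\le1 .
$$
The function $\sqrt{2\psi(t)}=\|e^{\ii tx}-1\|_{L^2(\nu)}$ is even and subadditive, so $\psi(s)\le(d+1)^2L^2$. By \eqref{psi}, $|s|\le CL^2/B$.

Let $\theta_j(x)\in(-\pi,\pi]$ be congruent to $t_jx$ modulo $2\pi$. Then $\int\sum_j\theta_j^2\dd\nu\le C\sum_j\psi(t_j)\le CL^3$. By Markov's inequality, there is a set $A$ of atoms of $\nu$, with $\nu(A)\ge\lz/8$, on which $|x|\ge1/16$ and $\sum_j\theta_j(x)^2\le CL^3/\lz$. For $t\in\Gamma$ and $x\in A$, define $\zeta(x)=(u+\ii s)x+\ii\sum_je_j\theta_j(x)$. Then
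\begin{equation}\label{zeta}
wx-\zeta(x)\in2\pi\ii\ZZ,\qquad|\zeta(x)|\le CL^2/B\le1 ,
\end{equation}
where the last inequality holds because $B>q^{-1/4}$ and $q_0$ is small.

There are $\binom{d+6}5\le CL^5$ monomials of degree at most $5$ in the $d+1$ variables $x,\theta_1(x),\dots,\theta_d(x)$. By Carath\'eodory's theorem, some non-negative measure $\tilde\nu$ on $A$ with at most $CL^5$ atoms gives all these monomials, including the constant, the same integrals as $\frac12\nu|_A$. Let $x_0$ be its heaviest atom, and put $\nu^*=\nu-\frac12\nu|_A+\tilde\nu$. Then
\begin{equation}\label{atom}
\nu^*\ge\tfrac12\nu+c\lz L^{-5}\delta_{x_0},\qquad\int x^l\dd\nu^*=\int x^l\dd\nu\quad(0\le l\le5).
\end{equation}
The function $\zeta$ is linear in $x,\theta_1,\dots,\theta_d$. So the Taylor polynomial of degree $5$ of $e^{\zeta(x)}$ has integral zero against $\nu-\nu^*$, and \eqref{zeta} yields
\begin{equation}\label{close}
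\Big|\int(e^{wx}-1)\,(\nu-\nu^*)(\mathrm{d}x)\Big|\le C\lz\Big(\frac{L^2}B\Big)^6\le CqL^{12},\qquad t\in\Gamma .
\end{equation}

\step{Step 3. The approximating law when $\lz>q^{-1/2}$.} Let $\eta_i$ equal $-\operatorname{sgn}(m_i)|x_0|$ with probability $|m_i/x_0|\le16q_i$, and $0$ otherwise. Then $\EE\eta_i=-m_i$ and $v_i':=\Var\eta_i\le q_i$. Define $\alpha$, $\gamma$ and the integer $k$ by
\begin{equation}\label{coef}
\alpha x_0=\sum_ib_im_i,\qquad
2\gamma x_0^2=\alpha x_0^2+\sum_ib_iv_i'+\sum_i(1-b_i)m_i^2,\qquad k=\lceil6|\gamma|\rceil .
\end{equation}
Thus $|\alpha|+|\gamma|\le Cq\lz$ and $k\le1+Cq\lz$. The entire function
$$
g(z)=z-(e^z-1)+\tfrac16(e^{2z}-1)+\tfrac13(e^{-z}-1)
$$
has a zero of order four at $0$, and $g(z+2\pi\ii)=g(z)+2\pi\ii$. Define $D$ by
\begin{equation}\label{defD}
\log\widehat D(w)=\int(e^{wx}-1)\,\nu^*(\mathrm{d}x)+\alpha(e^{wx_0}-1)-\gamma(e^{wx_0}-1)^2+k\,g(wx_0).
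\end{equation}
The right-hand side equals $kx_0w+\int(e^{wx}-1)\Lambda(\mathrm{d}x)$, where
$$
\Lambda=\nu^*+(\alpha+2\gamma-k)\delta_{x_0}+\Big(\frac k6-\gamma\Big)\delta_{2x_0}+\frac k3\,\delta_{-x_0}.
$$
We have $|\alpha+2\gamma-k|\le1+Cq\lz\le C\sqrt q\,\lz$. For small $q_0$, \eqref{atom} therefore gives $\Lambda\ge\nu/2$, and \eqref{defD} does define a law in $\sI$. The assertion about discrete subgroups is clear from the construction in all three cases.

\step{Step 4. Reduction to transforms.} This step applies to both cases with $\lz>1$. For a complex sequence $y=(y_i)$, put $U(y)=\sum_i(\beta_i-b_i)y_i$. Rosenthal's inequality gives
\begin{equation}\label{ros}
\|U(y)\|_s\le C_s\Big(q\sum_i|y_i|^2\Big)^{1/2}+C_s\Big(q\sum_i|y_i|^s\Big)^{1/s},\qquad s\ge2 .
\end{equation}
In particular, for every $s\ge1$,
\begin{equation}\label{ros2}
\|U(y)\|_s\le C_s\,\omega\,qB\qquad\text{if }|y_i|\le\omega q_i\text{ for all }i.
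\end{equation}

The law $P_\beta$ has mean $a-U(m)$ and variance $\bar\sigma^2-U(v)$. If $\lz\le q^{-1/2}$, then $P'_\beta$ has mean $a$ and variance $\bar\sigma^2+\sum_i(1-b_i)m_i^2$. If $\lz>q^{-1/2}$, then by \eqref{atom} and \eqref{coef} it has mean $a-U(m)$ and variance $\bar\sigma^2+U(v')$. Both laws lie in $\sS$. Let $\kappa$ be the quantity in Proposition \ref{comp} for this pair. Using $|\sqrt x-\bar\sigma|\le|x-\bar\sigma^2|/\bar\sigma$ and \eqref{ros2}, we find that $\|\kappa\|_p$ is at most $C_pqB$ in the first case and $C_pq$ in the second. In both cases, $\|\kappa\|_p\le C_p\vz$ and $q\le\vz\le1$.

By Markov's inequality, the event
$$
\{\kappa\le1,\ |U(m)|\le B,\ |U(v)|\le\bar\sigma^2/2\}
$$
fails with probability at most $C\vz$. By \eqref{comp1}, its complement contributes at most $C_p(\vz+\EE\kappa^p)\le C_p\vz$ to $\EE\,\mW_p^p(P_\beta,P'_\beta)$. On the event itself, the weight in \eqref{comp2} is at most $C_pe^{|x-a|/B}$. It therefore suffices to show that $\EE S\le C\vz$, where
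$$
S=\int_\RR e^{|x-a|/B}\,|F_\beta(x)-F'_\beta(x)|\dd x
$$
and $F_\beta,F'_\beta$ are the distribution functions of $P_\beta,P'_\beta$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{planch}
S^2\le B\int_\RR e^{4|x-a|/B}|F_\beta-F'_\beta|^2\dd x
\le B\sum_{u=\pm2/B}\int_\RR\big|e^{-aw}\big(\widehat P_\beta(w)-\widehat P'_\beta(w)\big)\big|^2\frac{\mathrm{d}t}{|w|^2}.
\end{equation}

Put $z_i=\EE e^{w\xi_i}-1$, $\ell_i=\log(1+z_i)$ and $\ell'_i=\log\EE e^{w\eta_i}$. For small $q_0$, these principal logarithms are analytic and bounded by $Cq_i$ on the strip $|\operatorname{Re}w|\le3$. Let $\psi_i=\EE(1-\cos t\xi_i)$, so that $\psi=\sum_i(1-b_i)\psi_i$. On the lines $u=\pm2/B$ we have
\begin{equation}\label{zi}
|z_i|^2\le q_i\,\EE|e^{w\xi_i}-1|^2\le Cq\Big(\psi_i+\frac{q_i}\lz\Big),\qquad\sum_i|z_i|^2\le Cq(1+\psi).
\end{equation}
Moreover $\operatorname{Re}z_i\le um_i-e^{-2}\psi_i+Cq_i/\lz$ and $\operatorname{Re}\ell_i\le\operatorname{Re}z_i+|z_i|^2/2$. Hence $\operatorname{Re}\ell_i\le y_i+Cq_i/\lz$ with $y_i=um_i-\psi_i/10$, and
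$$
|e^{-aw}\widehat P_\beta(w)|\le C\exp\{-\psi/10-U(y)\}.
$$
Since $\psi_i\le2q$, Hoeffding's lemma gives $\EE e^{-4U(y)}\le e^{2\sum_i y_i^2}\le e^{Cq(1+\psi)}$.

The L\'evy measure of $D$ dominates $\nu/2$, is carried by $[-2,2]$, and has mass at most $C\lz$. Hence $|\widehat P'_\beta(w)|\le\widehat P'_\beta(u)e^{-c\psi}$ and $\widehat P'_\beta(u)\le e^{um'+Cu^2\lz}$, where $m'$ is the mean of $P'_\beta$. Here $u^2\lz=4$, and $m'-a$ is $0$ or $-U(m)$, so Hoeffding's lemma applies again. For small $q_0$, we conclude that
$$
\|e^{-aw}\widehat P_\beta(w)\|_4+\|e^{-aw}\widehat P'_\beta(w)\|_4\le Ce^{-c\psi(t)} .
$$
Finally, define
$$
h(w)=\sum_i(1-\beta_i)\ell_i-\log\widehat D(w)-\sum_i\beta_i\ell'_i,\qquad
\cE(w)=\big\|1\wedge\operatorname{dist}(h(w),2\pi\ii\ZZ)\big\|_4 .
$$
We have $|e^z-e^{z'}|\le(|e^z|+|e^{z'}|)\,(1\wedge\operatorname{dist}(z-z',2\pi\ii\ZZ))$. Taking expectations in \eqref{planch} and using H\"older's inequality, we obtain
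\begin{equation}\label{master}
(\EE S)^2\le CB\sum_{u=\pm2/B}\int_\RR\cE(w)^2e^{-c\psi(t)}\frac{\mathrm{d}t}{|w|^2}.
\end{equation}
Fixed powers of $1+\psi$ in a bound for $\cE$ can be absorbed by decreasing $c$.

\step{Step 5. The case $1<\lz\le q^{-1/2}$.} By \eqref{ros}, \eqref{zi} and $|\ell_i|\le2|z_i|\le Cq$,
\begin{equation}\label{basic}
\|U(\ell)\|_4+\sum_i|\ell_i-z_i|\le Cq(1+\psi).
\end{equation}
This estimate holds for every $\lz>1$. In the present case $h=-U(\ell)+\sum_i(1-b_i)(\ell_i-z_i)$, so $\cE\le Cq(1+\psi)$. By \eqref{master} and \eqref{ints}, $\EE S\le CqB=C\vz$.

\step{Step 6. The case $\lz>q^{-1/2}$.} By \eqref{defD}, $h=h_1+h_2+h_3$, where
\begin{align*}
h_1&=-U(\ell+\ell'),\\
h_2&=\sum_i(1-b_i)(\ell_i-z_i)-\sum_ib_i\ell'_i-\alpha(e^{wx_0}-1)+\gamma(e^{wx_0}-1)^2,\\
h_3&=\int(e^{wx}-1)\,(\nu-\nu^*)(\mathrm{d}x)-k\,g(wx_0).
\end{align*}
We split the integral in \eqref{master} into three ranges.

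First let $|t|\le1$. We apply Schwarz's lemma on the disc $|w|\le3$. Since $\EE\eta_i=-m_i$, the function $\ell_i+\ell'_i$ has a zero of order at least two at $0$, so $|\ell_i+\ell'_i|\le Cq_i|w|^2$. The function $h_2$ is bounded by $Cq\lz$ on the disc, and \eqref{coef} says exactly that its first two derivatives vanish at $0$. For $h_3$ we use the moment identities in \eqref{atom} and the zero of $g$. Together with \eqref{ros2}, this gives
$$
\|h_1\|_4\le CqB|w|^2,\qquad|h_2|\le Cq\lz|w|^3,\qquad|h_3|\le C\lz|w|^6+C(1+q\lz)|w|^4 .
$$
By \eqref{psi}, $|w|^2\le C(1+\psi)/\lz$. Hence
$$
\cE(w)\le C(1+\psi)^3\,\frac{q+B^{-3}}B\le C(1+\psi)^3\,\frac{q^{3/4}}B .
$$
By the first bound in \eqref{ints}, this range contributes at most $Cq^{3/2}$ to \eqref{master}.

Next let $t\in\Gamma$ with $|t|>1$, and put $\zeta=\zeta(x_0)$. Since $\eta_i/x_0$ is integer valued, \eqref{zeta} gives
$$
\ell'_i=\log\EE e^{\zeta\eta_i/x_0}=-\frac{m_i}{x_0}\,\zeta+O(q_i|\zeta|^2).
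$$
By \eqref{basic} and \eqref{ros2}, $\|h_1\|_4\le Cq(1+\psi)+CqB|\zeta|\le CqL^2$. In $h_2$, the linear terms in $\zeta$ of $-\sum_ib_i\ell'_i$ and $-\alpha(e^\zeta-1)$ cancel by the choice of $\alpha$. Thus $|h_2|\le Cq(1+\psi)+Cq\lz|\zeta|^2\le CqL^4$. Because $k$ is an integer, $kg(wx_0)$ is congruent to $kg(\zeta)$ modulo $2\pi\ii$, and
$$
|kg(\zeta)|\le C(1+q\lz)L^8\lz^{-2}\le CqL^8 .
$$
With \eqref{close}, we obtain $\cE(w)\le CqL^{12}$. By the second bound in \eqref{ints}, this range contributes at most $Cq^2L^{24}\le Cq^{3/2}$.

For the remaining $t$, we have $|t|>1$ and either $\psi(t)>L^2$ or $|t|>q^{-2}$. Here we use $\cE\le1$. By \eqref{ints}, the contribution is at most $Ce^{-cL^2}+Cq^2\le Cq^2$. Altogether $\EE S\le Cq^{3/4}=C\vz$, which completes the proof. \qed

\pf{Theorem \ref{main}} Assume first that each $X_i$ takes finitely many values. Let
$$
\tau=4\inf\{x\ge0:\ Q(x)\le q_0/2\}.
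$$
If this number is $0$, which we call the degenerate case, take instead any $\tau>0$ smaller than all non-zero values of the $|X_i|$. In either case $Q(\tau/4)\le q_0/2$. Put
$$
M_j=4^j\tau,\qquad J_i=\min\{j\ge0:\ |X_i|\le M_j\},\qquad\vz_j=\Psi_n(Q(M_j/8)),
$$
and let $J$ be the least $j\ge0$ with $Q(M_j)=0$.

For $j=0,\dots,J$, we shall construct $D_j\in\sI$ and finitely valued corrections $\eta_{ij}$, independent of each other and of the $X_i$. Set $X_i^{(-1)}=X_i$, $G_{-1}=\law(W)$ and
$$
X_i^{(j)}=(X_i+\eta_{i0}+\dots+\eta_{ij})\bone_{\{J_i>j\}},\qquad
G_j=D_0*\dots*D_j*\law\Big(\sum_iX_i^{(j)}\Big).
$$
Then $D:=G_J=D_0*\dots*D_J$ is infinitely divisible. Our aim is to arrange that
\begin{equation}\label{chain}
\mW_p^p(G_{j-1},G_j)\le C_p\,\vz_jM_j^p,\qquad0\le j\le J,\quad1\le p<\infty .
\end{equation}
At stage $j$, let $\beta_i=\bone_{\{J_i>j\}}$ and $b_i=\EE\beta_i$. Let $\xi_i$ have the law of $X_i^{(j-1)}$ given $J_i\le j$. Define $P_\beta,P'_\beta$ by \eqref{laws}, with $D_j$ and $\eta_{ij}$ in place of $D$ and $\eta_i$. Condition on $\beta$ and on all the $\beta_iX_i^{(j-1)}$. The law of $\sum_iX_i^{(j-1)}$ is then a translate of $P_\beta$, and the convolution of $D_j$ with the law of $\sum_iX_i^{(j)}$ is the same translate of $P'_\beta$. Hence
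\begin{equation}\label{cond}
\mW_p^p(G_{j-1},G_j)\le\EE\,\mW_p^p(P_\beta,P'_\beta).
\end{equation}

\step{Stage $0$.} In the degenerate case $\xi_i=0$, and we take $\eta_{i0}=0$ and $D_0=\delta_0$, at no cost. Otherwise $\vz_0\ge(q_0/2)^2$. The mean $m_i$ and the variance $v_i$ of $\xi_i$ satisfy $|m_i|\le\tau/4+q_0\tau\le\tau/2$ and $v_i\le\tau^2$.

For real summands, take $\eta_{i0}=-m_i$. For integer valued summands, $\tau/4$ is a positive integer, and we let $\eta_{i0}$ have mean $-m_i$ and values in $\{\lfloor-m_i\rfloor,\lceil-m_i\rceil\}$. In both cases $|\eta_{i0}|\le\tau/2$ and $v'_i:=\Var\eta_{i0}\le v_i$. Let $D_0$ have variance $\sum_i((1-b_i)v_i-b_iv'_i)\ge0$. In the real case take it normal with mean $\sum_im_i$. In the integer case take an integer translate of a Poisson law, with mean within $1$ of $\sum_im_i$.

The means of $P_\beta$ and $P'_\beta$ differ by at most $\tau$. With $\bar\sigma$ and $U$ defined as in the proof of the lemma, their variances are $\bar\sigma^2-U(v)$ and $\bar\sigma^2+U(v')$. By Hoeffding's inequality,
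$$
\|U(v)\|_p+\|U(v')\|_p\le C_p\Big(\sum_iv_i^2\Big)^{1/2}\le C_p\tau\bar\sigma .
$$
So the difference of the standard deviations has $L^p$ norm at most $C_p\tau$. After division by $\tau$, both laws lie in $\sS$. Now \eqref{comp1} and \eqref{cond} give \eqref{chain} for $j=0$.

\step{Stage $j\ge1$.} Suppose that, for $1\le l<j$,
\begin{equation}\label{ind}
|\eta_{il}|\le2M_l,\qquad\PP(\eta_{il}\ne0)\le32\,\PP(J_i=l).
\end{equation}
The variable $X_i^{(j-1)}$ vanishes on $\{J_i<j\}$. On $\{J_i=j\}$, its modulus is at most $M_j+\tau/2+2M_j/3\le2M_j$. With probability at least $1-16q_0\ge1/2$, independently of $X_i$, all the $\eta_{il}$ with $1\le l<j$ vanish. In that event, the modulus on $\{J_i=j\}$ is at least $M_{j-1}-\tau/2\ge M_j/8$. Also $\PP(\xi_i\ne0)\le2\PP(J_i=j)$.

Thus the variables $\xi_i/(2M_j)$ satisfy \eqref{hyp} with $q=2Q(M_{j-1})\le q_0$, and $b_i\le q$. Apply Lemma \ref{layer} and scale back by $2M_j$ to obtain $D_j$ and the $\eta_{ij}$. They satisfy \eqref{ind} for $l=j$. Since $\Psi_n(q)\le4\vz_j$, \eqref{cond} gives \eqref{chain}. Integer values are preserved at every stage.

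\step{Summing the errors.} Realize $G_{-1},\dots,G_J$ as quantile functions of one uniform variable. Let $\Delta_j$ be the absolute difference at step $j$, and put $\Sigma=\sum_j\Delta_j$. By \eqref{quant} and \eqref{chain}, $\EE(\Delta_j/M_j)^p\le C_p\vz_j$ for all $p\ge1$.

The indices with $M_j\le\Sigma$ and $\Delta_j\le\frac14\sqrt{M_j\Sigma}$ contribute at most $\Sigma/2$ to $\Sigma$. Every other index satisfies $\Sigma\le M_j(1+16\Delta_j^2/M_j^2)$. Put $s=\log_2K\ge1$. The ratio $\phi(x)/x$ is non-decreasing, and $\phi(yx)\le Ky^s\phi(x)$ for $y\ge1$. Writing $\phi(\Sigma)=\Sigma\cdot\phi(\Sigma)/\Sigma$, we get
$$
\phi(\Sigma)\le2K\sum_j\phi(M_j)\,\frac{\Delta_j}{M_j}\Big(1+\frac{16\Delta_j^2}{M_j^2}\Big)^{s-1}.
$$
Taking expectations gives $\sT_\phi(\law(W),D)\le C_K\sum_j\vz_j\phi(M_j)$. The intervals $[M_j/16,M_j/8]$ are disjoint, and
$$
\int_{M_j/16}^{M_j/8}\Psi_n(Q(x))\phi'(x)\dd x\ge\vz_j\,\phi(M_j/16)\ge K^{-4}\vz_j\,\phi(M_j).
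$$
This proves \eqref{upper} for finitely valued summands. The law $D$ does not depend on $\phi$.

\step{General summands.} We may assume $\int_0^\infty\Psi_n(Q(x))\dd x<\infty$, since otherwise the right-hand side of \eqref{upper} is infinite for every $\phi\not\equiv0$. Round each $X_i$ towards zero to the finite set $l^{-1}\ZZ\cap[-l,l]$, where $l=1,2,\dots$. This does not increase $Q$, and it preserves integer values. Let $W_l$ be the sum of the rounded variables and $D^{[l]}$ the law constructed above for it. Then $W_l\to W$ almost surely, and $\mW_1(\law(W_l),D^{[l]})$ is bounded in $l$. So $(D^{[l]})$ is tight. A subsequence converges weakly to some $D\in\sI$, which is carried by $\ZZ$ in the integer case. Along it, the quantile functions converge almost everywhere. Fatou's lemma in \eqref{quant} gives \eqref{upper} for all $\phi$ at once. Finally, \eqref{upper1} and \eqref{upper2} follow from $\Psi_n(q)\le\min\{n^{1/6}q,q^{3/4}\}$. \qed

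\pf{(\ref{low1})} Let $\vz=\EE(|W-T|-c_1)_+$, where $c_1\le1/32$ is chosen below. We may assume that $\vz$ is smaller than any given absolute constant, and in particular that $\vz\le c_1$.

We first replace $T$ by an integer valued variable. Write $\langle x\rangle$ for the distance from $x$ to $\ZZ$, so that $\EE\langle T\rangle\le2c_1$. On an enlarged probability space, $T$ is the value at time $1$ of a L\'evy process. Round each jump of modulus greater than $1/2$ to a nearest integer, and subtract the compound Poisson process of these integers. After also subtracting a suitable integer drift $a$, we get $T=N+Y_1$. Here $(Y_s)$ is a L\'evy process with jumps bounded by $1/2$ and $|\EE Y_1|\le1/2$, and
$$
\log\EE e^{\ii tN}=\ii at+\sum_{k\in\ZZ}\Lambda_k(e^{\ii kt}-1),\qquad a\in\ZZ,\quad\Lambda_k\ge0,\quad\sum_k\Lambda_k<\infty .
$$
Since $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$,
$$
1-4\pi c_1\le|\EE e^{2\pi\ii T}|=|\EE e^{2\pi\ii Y_1}|\le e^{-8\Var Y_1}.
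$$
Hence $\Var Y_1\le Cc_1$ and $|\EE Y_1|\le\EE\langle Y_1\rangle+(\Var Y_1)^{1/2}\le C\sqrt{c_1}$. Fix $c_1$ so small that $\EE Y_s^2\le1/512$ for all $s\le1$.

Let $\varsigma$ be the first time that $|Y_s|\ge1/8$. On $\{\varsigma\le1\}$ we have $1/8\le|Y_\varsigma|\le5/8$. We use the strong Markov property of $Y$ in its own filtration. Given $\varsigma\le1$, with probability at least $1/2$ we have $|Y_1-Y_\varsigma|\le1/16$, and then $|W-T|\ge\langle Y_1\rangle\ge1/16$. Thus $\PP(\varsigma\le1)\le64\vz$. The same property gives $\EE|Y_1|\bone_{\{\varsigma\le1\}}\le\PP(\varsigma\le1)$. On $\{\varsigma>1\}$ we have $|Y_1|<1/8$, so the integer $|W-N|$ is at most $2(|W-T|-c_1)_+$. Altogether,
\begin{equation}\label{round}
\EE|W-N|\le C\vz .
\end{equation}

Put $B=(1+\mu)^{1/2}$. For $|t|\le1/B$ we have $|\EE e^{\ii tW}|\ge1-\mu t^2/2\ge1/2$. By \eqref{round}, the continuous logarithms satisfy
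\begin{equation}\label{logs}
\big|\log\EE e^{\ii tN}-\log\EE e^{\ii tW}\big|\le C\vz|t|,\qquad|t|\le1/B .
\end{equation}
If $c_0\le1/4$, then $p_i\le1/4$ and
$$
\log\EE e^{\ii tW}=\sum_{k\ge1}\Lambda^0_k(e^{\ii kt}-1),\qquad
\Lambda_k^0=\frac{(-1)^{k-1}}k\sum_i\Big(\frac{p_i}{1-p_i}\Big)^k .
$$
Let $\chi$ be the square of the characteristic function of a fixed smooth symmetric density supported in $[-1/4,1/4]$. Then $0\le\chi\le1$, $\chi(0)=1$, and $\chi\ge1/2$ on $[-2,2]$. For $l=1,2$ put
$$
f_l(x)=\big(x(x-1)\big)^l\chi(x/B).
$$
We can write $f_l(x)=\int_{-1/B}^{1/B}e^{\ii tx}g_l(t)\dd t$ with $\int|g_l|\le CB^{2l}$. Integrating the difference in \eqref{logs} against $g_l$ gives
\begin{equation}\label{test}
\Big|af_l'(0)+\sum_k\Lambda_kf_l(k)-\sum_{k\ge1}\Lambda_k^0f_l(k)\Big|\le C\vz B^{2l-1}.
\end{equation}
Here $f_1'(0)=-1$, $f_2'(0)=0$, and
$$
\sum_{k\ge1}\Lambda_k^0f_l(k)=-2^{l-1}\chi(2/B)\sum_i\Big(\frac{p_i}{1-p_i}\Big)^2+O(\mu_2^{3/2}).
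$$
For small $c_0$, this sum lies in $[-2\mu_2,-\mu_2/4]$ when $l=1$, and is non-positive when $l=2$. On the integers, $0\le f_1\le f_2$. So \eqref{test} with $l=2$ gives $0\le\sum_k\Lambda_kf_1(k)\le C\vz B^3$, and then \eqref{test} with $l=1$ gives
$$
\mu_2/4-C\vz B\le a\le2\mu_2+C\vz B^3 .
$$
The number $a$ is an integer. If $a\le0$, then $\vz\ge c\mu_2/B$. If $a\ge1$, then $\vz\ge cB^{-3}$. \qed

\pf{(\ref{low2})} The upper bound is a special case of \eqref{upper}. For the lower bound, let $n'=\min\{n,\lfloor q^{-3/2}\rfloor\}$. Let $X_i/M$ be Bernoulli with mean $c_0q$ for $i\le n'$, and let $X_i=0$ for $i>n'$. Then $\mu_2=c_0^2n'q^2\le c_0^2$ and $(1+\mu)^{-3/2}\ge cq^{3/4}$. Since $n'=n$ or $n'\ge q^{-3/2}/2$,
$$
\mu_2(1+\mu)^{-1/2}\ge c\min\big\{n'q^2,\ (n')^{1/2}q^{3/2}\big\}\ge c\Psi_n(q).
$$
Convexity and the doubling property give $\phi(Mx)\ge c_K\phi(M)(x-c_1)_+$. Now apply \eqref{low1}. \qed

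\pf{Proposition \ref{iid}} (1) Markov's inequality gives $Q(x)\le1\wedge x^{-r}$. If $r>4p/3$, the integral in \eqref{upper2} is at most $C_{p,r}$. If $2p/3<r<4p/3$, split the integral in \eqref{upper} at $M=n^{2/(3r)}$:
$$
\Theta_{p,r}(n)^p\le C_p\int_0^Mx^{p-1-3r/4}\dd x+C_pn^{1/2}\int_M^\infty x^{p-1-3r/2}\dd x\le C_{p,r}M^pn^{-1/2}.
$$
For the lower bound, take $q=n^{-2/3}$ and this $M$ in the proof of \eqref{low2}. Then $n'=n$, so the summands are identically distributed, and $\EE|X_1|^r=c_0\le1$. Hence $\Theta_{p,r}(n)^p\ge c_pM^pn^{-1/2}$ for every $r>0$.

(2) Let $n_1<n_2<\cdots$ be a rapidly increasing sequence with $n_k\ge8^k$, and put $M_k=n_k^{1/2}\log n_k$. Let $P$ give mass $c_0n_k^{-2/3}$ to each $M_k$, and the remaining mass to $0$. Its moment of order $r$ is $c_0\sum_kn_k^{r/2-2/3}\log^rn_k$, which is finite for $0<r<4/3$.

For $k\ge2$, write the sum of $n_k$ independent variables with law $P$ as $W=M_kV+W_-+W_+$. Here $V$ counts the summands equal to $M_k$, and $W_-$ and $W_+$ collect the smaller and the larger summands. We have $\EE W_+=c_0n_k\sum_{l>k}n_l^{-1/6}\log n_l$. Hoeffding's inequality gives
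$$
\EE\big(|W_--\EE W_-|-c_1M_k\big)_+\le\int_{c_1M_k}^\infty2\exp\Big\{-\frac{2x^2}{n_kM_{k-1}^2}\Big\}\dd x .
$$
For fixed $M_{k-1}$, this integral tends to $0$ as $n_k\to\infty$. So the $n_k$ can be chosen recursively to make both expectations at most $1$ for every $k\ge2$.

Let $T$ be any infinitely divisible variable coupled with $W$. Applying \eqref{low1} to $V$ and $(T-\EE W_-)/M_k$ gives
$$
c\log n_k=cM_kn_k^{-1/2}\le\EE\big(|M_kV+\EE W_--T|-c_1M_k\big)_+\le\EE|W-T|+2 .
$$
Therefore $\mW_1(P^{*n_k},\sI)\to\infty$. \qed

\begin{thebibliography}{KMT75}

\bibitem[A81]{A81} T.~V. Arak. On the convergence rate in Kolmogorov's uniform limit theorem, I and II. {\it Theory Probab. Appl.} 26 (1981), 219--239 and 437--451.

\bibitem[AZ88]{AZ88} T.~V. Arak and A.~Yu. Zaitsev. Uniform limit theorems for sums of independent random variables. {\it Proc. Steklov Inst. Math.} 174 (1988).

\bibitem[BX06]{BX06} A.~D. Barbour and A.~Xia. On Stein's factors for Poisson approximation in Wasserstein distance. {\it Bernoulli} 12 (2006), 943--954.

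\bibitem[B18]{B18} S.~G. Bobkov. Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. {\it Probab. Theory Related Fields} 170 (2018), 229--262.

\bibitem[\v{C}N22]{CN22} V.~\v{C}ekanavi\v{c}ius and S.~Y. Novak. Compound Poisson approximation. {\it Probab. Surveys} 19 (2022), 271--350.

\bibitem[DJS21]{DJS21} H.~D\"oring, S.~Jansen and K.~Schubert. The method of cumulants for the normal approximation. arXiv:2102.01459 (2021).

\bibitem[K56]{K56} A.~N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. {\it Theory Probab. Appl.} 1 (1956), 384--394.

\bibitem[KMT75]{KMT75} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. {\it Z. Wahrsch. Verw. Gebiete} 32 (1975), 111--131.

\bibitem[LMX20]{LMX20} Z.-W. Liao, Y.~Ma and A.~Xia. On Stein's factors for Poisson approximation in Wasserstein distance with non-linear transportation costs. arXiv:2003.13976 (2020).

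\bibitem[M60]{M60} L.~D. Meshalkin. On approximation of a multinomial distribution by infinitely divisible laws. {\it Teor. Veroyatnost. i Primenen.} 5 (1960), 114--124.

\bibitem[M61]{M61} L.~D. Meshalkin. On approximations of distribution functions of sums by infinitely divisible laws. {\it Teor. Veroyatnost. i Primenen.} 6 (1961), 257--275.

\bibitem[P84]{P84} E.~L. Presman. On the approximation of binomial distributions by means of infinitely divisible ones. {\it Theory Probab. Appl.} 28 (1984), 393--403.

\bibitem[R09]{R09} E.~Rio. Upper bounds for minimal distances in the central limit theorem. {\it Ann. Inst. Henri Poincar\'e Probab. Stat.} 45 (2009), 802--817.

\bibitem[S85]{S85} A.~I. Sakhanenko. Estimates in the invariance principle. {\it Trudy Inst. Mat. (Novosibirsk)} 5 (1985), 27--44.

\bibitem[SS91]{SS91} L.~Saulis and V.~A. Statulevi\v{c}ius. {\it Limit Theorems for Large Deviations}. Kluwer, 1991.

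\bibitem[V03]{V03} C.~Villani. {\it Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[Z25]{Z25} A.~Yu. Zaitsev. Estimates of transport distance in the central limit theorem. arXiv:2511.02033 (2025).

\end{thebibliography}
\end{document}
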